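# Quasinormality does not bound unsafeguarded multipliers in linear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dos Santos recently proved that a spectral quasinormality condition keeps the dual sequence of a safeguarded augmented Lagrangian method bounded in nonlinear semidefinite programming. We show that the safeguard can be neither removed nor allowed to grow to infinity, however slowly, even for a linear problem with a $3\times3$ constraint. We consider affine constraints, vanishing subproblem errors, and primal iterates converging to a feasible point. For a fixed penalty parameter, we prove that the unsafeguarded multipliers are bounded for all objectives and all such iterates if and only if a certain subspace is invariant under the constraint matrices. Linear programs always have this property, but quasinormal semidefinite programs need not. Under a local error bound, the multipliers are $O(\sqrt k)$ at iteration $k$. For every $\alpha<1$, a quasinormal linear semidefinite program attains this order with subproblem accuracy $\rho_k^{-\alpha}$, where the penalty parameter $\rho_k$ starts large and follows the usual adaptive rule. With a scaled stopping criterion, tolerances $o(k^{-1/2})$ guarantee a stationary limit under an error bound, whereas tolerances $O(k^{-1/2})$ do not.

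**Key words:** Semidefinite Programming, Augmented Lagrangian Methods, Quasinormality, Safeguarding, Lower Bounds

**AMS subject classifications:** 90C22, 90C30, 65K05.

## 1 Introduction

Augmented Lagrangian methods come in two forms. The classical method passes each multiplier estimate unchanged to the next subproblem, while the safeguarded method first projects it onto a fixed compact set. In neither case are the estimates themselves automatically bounded, particularly when Robinson's condition fails.

For nonlinear programming (NLP), Andreani, Haeser, Schuverdt, and Secchin [2] proved that the estimates of the safeguarded method are bounded under relaxed quasinormality. For constraints with locally Lipschitz derivatives, the local error bound is the weakest constraint qualification with this property [1]. Dos Santos [13] introduced a spectral quasinormality condition for nonlinear semidefinite programming (NSDP) and showed that it yields both an error bound and bounded dual sequences. That result allows the subproblem tolerances to tend to zero arbitrarily slowly, and it covers the scaled stopping criterion of [6].

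Less is known without safeguards. Kanzow and Steck [9] gave a nonlinear example on which the safeguarded method outperforms the classical one. Birgin, Haeser, Maculan, and Ramirez [5] analyzed unsafeguarded methods for NLP under a strengthened form of quasinormality, and Birgin, De Marchi, and Mehlitz [4] studied safeguards that grow during the iteration. For convex problems, the theory of Rockafellar [12] shows that, under a summable error criterion, the classical dual sequence is bounded exactly when the dual problem has a solution.

One might therefore expect the safeguard in [13] to be superfluous at least for linear semidefinite programs, which are convex and, under quasinormality, have multipliers at their solutions. We show that this is false, and we determine when and by how much it fails.

**Main Contributions.**

All results concern affine constraints and primal sequences converging to a feasible point.

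- We introduce an invariance condition that guarantees bounded unsafeguarded multipliers. It is also necessary for this guarantee when the penalty parameter is fixed, and for every penalty rule when the constraint matrix vanishes at the limit (Theorems 2 and 3).

- We give a quasinormal $3\times3$ constraint, congruent to a diagonal one, on which the boundedness theorem of [13] fails whenever the radius of the safeguard tends to infinity (Corollary 1).

- We prove that the unsafeguarded multipliers are $O(\sqrt k)$ under an error bound. Quasinormal linear problems with a unique solution attain this order, starting from an exact Lagrange multiplier and a large penalty parameter (Theorems 4 and 5).

- We find the sharp power of the penalty parameter that the tolerances must contain to prevent divergence on linear problems. We also find the sharp order of scaled tolerances that prevents convergence to a nonoptimal point (Corollaries 2 and 3).

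Several ingredients are borrowed. The subspace in our condition comes from one step of facial reduction [8], and the role of off-diagonal blocks in semidefinite pathologies was identified by Pataki [11]. Our examples use the repeated-squaring chain of Sturm [14]. The $O(\sqrt k)$ estimate follows the pattern of the perceptron bound [10]. Boundedness in the diagonal case is in the spirit of the theorem of Block and Levin [7], and we claim no novelty for that special case.

Section 2 fixes the setting, and Section 3 introduces the invariance condition. Section 4 proves the characterization, and Section 5 determines the growth rate. Section 6 treats stopping criteria, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\mathbb S^m$ for the symmetric $m\times m$ matrices and $\mathbb S^m_+$ for the positive semidefinite cone. Matrices, including rectangular blocks, carry the Frobenius inner product and norm. The projection onto $\mathbb S^m_+$ is denoted by $[\cdot]_+$. It is nonexpansive, and $\Omega=[M]_+$ holds exactly when $\Omega\succeq0$, $\Omega-M\succeq0$, and $(\Omega-M)\Omega=0$. If $X,Y\succeq0$, then $\langle X,Y\rangle=0$ is equivalent to $XY=0$.

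The canonical vectors are $e_1,e_2,\dots$. The letter $C$ denotes positive constants that are independent of the iteration indices and may change from line to line.

### 2.2 Constraint qualifications for linear matrix inequalities

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad G(x):=G_0+\mathcal Ax\preceq0, \tag{P}$$

where $f$ is continuously differentiable and $\mathcal A\colon\mathbb R^n\to\mathbb S^m$ is linear, with adjoint $\mathcal A^*$. The feasible set $\mathcal F$ is assumed nonempty. A *Lagrange multiplier* at $\bar x\in\mathcal F$ is a matrix $\Omega\succeq0$ with $\nabla f(\bar x)+\mathcal A^*\Omega=0$ and $\langle\Omega,G(\bar x)\rangle=0$.

**Definition 1** ([13, Definition 3])**.** A point $\bar x\in\mathcal F$ is *quasinormal* if one cannot find a nonzero $\Omega\succeq0$ with $\mathcal A^*\Omega=0$, a sequence $x^k\to\bar x$, and orthogonal matrices $U_k\to U$ such that $U_k^\top G(x^k)U_k$ and $U^\top\Omega U$ are diagonal and

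$$(U^\top\Omega U)_{ii}>0\ \Longrightarrow\ (U_k^\top G(x^k)U_k)_{ii}>0\quad\text{for all }i,k.$$

**Definition 2.** A *local error bound* with constant $\kappa$ holds at $\bar x\in\mathcal F$ if $\operatorname{dist}(x,\mathcal F)\le\kappa\|[G(x)]_+\|$ for all $x$ near $\bar x$.

### 2.3 Augmented Lagrangian methods

Let $\mathcal L_\rho(x,\Omega):=f(x)+\frac1{2\rho}\|[\Omega+\rho G(x)]_+\|^2$.

---

**Algorithm 1** Unsafeguarded augmented Lagrangian algorithm

**Step 0 (Initialization):** Choose $\Omega^0\succeq0$, $\rho_1>0$, and positive tolerances $\varepsilon_k\to0$. Set $k:=1$.

**Step 1 (Subproblem and multiplier):** Find $x^k$ such that

$$\Omega^k:=[\Omega^{k-1}+\rho_kG(x^k)]_+,\qquad r^k:=\nabla_x\mathcal L_{\rho_k}(x^k,\Omega^{k-1})=\nabla f(x^k)+\mathcal A^*\Omega^k$$

satisfy the stopping criterion in use, which is either

$$\|r^k\|\le\varepsilon_k\quad(\textit{absolute})\qquad\text{or}\qquad\|r^k\|\le\varepsilon_k\max\{1,\|\Omega^k\|\}\quad(\textit{scaled}).$$

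**Step 2 (Penalty parameter):** Choose $\rho_{k+1}\ge\rho_k$, increase $k$, and go to Step 1.

---

A *run* is any sequence $\{(x^k,\Omega^k,\rho_k)\}$ that the algorithm may produce. The *adaptive rule*, with parameters $\tau\in(0,1)$ and $\gamma>1$, uses $V^k:=(\Omega^k-\Omega^{k-1})/\rho_k$. It sets $\rho_{k+1}=\rho_k$ if $k=1$ or $\|V^k\|\le\tau\|V^{k-1}\|$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

The *safeguarded* method of [13] uses the adaptive rule and, throughout iteration $k$, replaces $\Omega^{k-1}$ by its projection onto a fixed set $\{X:0\preceq X\preceq\Omega_{\max}\}$. The following is the result whose limits we study, specialized to (P).

**Theorem 1** ([13, Theorems 4, 7, and 10])**.** *Let $\bar x\in\mathcal F$ be quasinormal. Then a local error bound holds at $\bar x$. With either stopping criterion, the dual sequence of the safeguarded method is bounded along every subsequence on which $x^k\to\bar x$.*

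The multiplier update of Algorithm 1 is equivalent to

$$\Delta^k:=\Omega^k-\Omega^{k-1}=\rho_kG(x^k)+N^k,\qquad \Omega^k\succeq0,\quad N^k\succeq0,\quad N^k\Omega^k=0. \tag{1}$$

Since $\|[M]_+\|$ is the distance from $M$ to $-\mathbb S^m_+$, it follows that

$$\rho_k\|[G(x^k)]_+\|\le\|\Delta^k\|,\qquad \langle\Omega^k,\Delta^k\rangle=\rho_k\langle\Omega^k,G(x^k)\rangle. \tag{2}$$

## 3 An invariance condition for linear matrix inequalities

Define the cone of *degenerate multipliers*

$$\mathcal D:=\{Z\succeq0:\langle Z,G(x)\rangle=0\text{ for all }x\in\mathbb R^n\}.$$

For any $\bar x\in\mathcal F$, it consists of the matrices $Z\succeq0$ with $\mathcal A^*Z=0$ and $\langle Z,G(\bar x)\rangle=0$. Thus Robinson's condition means that $\mathcal D=\{0\}$.

Fix $Z^\star\in\mathcal D$ of maximal rank and let $E$ be its range. Every $Z\in\mathcal D$ has its range in $E$, since otherwise $Z+Z^\star$ would have larger rank. Moreover, $G(x)E=\{0\}$ for all $x\in\mathcal F$.

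**Definition 3.** The constraint $G$ satisfies the *invariance condition* if $G(x)E\subset E$ for all $x\in\mathbb R^n$.

*Remark* 1. Robinson's condition implies invariance, since then $E=\{0\}$. Invariance also holds whenever $G$ is diagonal. In that case the diagonal part of $Z^\star$ belongs to $\mathcal D$ and its range contains $E$, so $E$ is a coordinate subspace.

The next example is the core of our constructions.

**Example 1.** Consider

$$\Gamma(u,y):=\begin{pmatrix}-y&u&0\\u&u&0\\0&0&-u\end{pmatrix}\preceq0,$$

whose feasible set is $\{u=0,\ y\ge0\}$.

(i) *Invariance fails.* The cone $\mathcal D$ consists of the matrices $Z\succeq0$ with zero first row and $Z_{22}=Z_{33}$. Hence $E=\operatorname{span}\{e_2,e_3\}$, whereas $\Gamma(1,0)e_2=e_1+e_2$.

(ii) *The constraint is congruent to a diagonal one.* Indeed,

$$v^\top\Gamma(u,y)v=-(y+u)v_1^2+u(v_1+v_2)^2-uv_3^2.$$

The following lemma shows that this constraint is quasinormal and remains so when strictly feasible blocks are appended.

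**Lemma 1.** *Let $x=(u,y,\dots)$ and $G(x)=\operatorname{diag}(\Gamma(u,y),F(x))$, where $F$ is affine and possibly absent. Suppose that some $\hat x$ has $\hat u=0$, $\hat y>0$, and $F(\hat x)\prec0$. Then every feasible point is quasinormal and satisfies a local error bound.*

*Proof.* Suppose that $\Omega$, $x^k$, $U_k$, and $U$ violate Definition 1 at $\bar x$. The matrix $U^\top G(\bar x)U$ is diagonal and negative semidefinite, and its $i$th diagonal entry is nonnegative whenever $(U^\top\Omega U)_{ii}>0$. Thus $\langle\Omega,G(\bar x)\rangle=0$, so $\Omega\in\mathcal D$. Consequently, the range of $\Omega$ lies in $\ker G(\hat x)=\operatorname{span}\{e_2,e_3\}$, and $\Omega_{22}=\Omega_{33}>0$.

Hence $U$ has columns $v$ and $w$, possibly equal, that belong to positive eigenvalues of $\Omega$ and satisfy $v_3\ne0$, $w_2\ne0$, and $w_1=0$. The corresponding columns $v^k,w^k$ of $U_k$ are eigenvectors of $G(x^k)$ with eigenvalues $\lambda_k,\lambda_k'>0$. The third and second rows of the eigenvalue equations read

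$$-u_kv_3^k=\lambda_kv_3^k,\qquad u_k(w_1^k+w_2^k)=\lambda_k'w_2^k.$$

For large $k$, the first gives $u_k<0$ and the second gives $u_k>0$, a contradiction.

For the error bound, put $\delta:=\|[G(x)]_+\|$. Then $G(x)\preceq\delta I$, so $|u|\le\delta$. Replacing $u$ by zero gives a point $x'$ with $G(x')\preceq C\delta I$. Rows 2 and 3 of both $G(x')$ and $G(\hat x)$ vanish, and $G(\hat x)\preceq-\mu I$ on the remaining coordinates for some $\mu>0$. Therefore $x'+\frac{C\delta}{C\delta+\mu}(\hat x-x')$ is feasible. Its distance to $x$ is $O(\delta)$, uniformly for $x$ in a bounded set. □

Invariance and quasinormality are in fact independent.

**Example 2.** Let $G(u,y)=\operatorname{diag}\left(\left(\begin{smallmatrix}0&u\\u&-y\end{smallmatrix}\right),y\right)$.

(i) *Invariance holds,* because $I\in\mathcal D$ and hence $E=\mathbb R^3$.

(ii) *Quasinormality fails at the origin.* Take $\Omega=e_1e_1^\top$ and $x^k=(k^{-2},k^{-1})$. The matrices $G(x^k)$ are diagonalized by orthogonal matrices $U_k\to I$ whose first column belongs to a positive eigenvalue.

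## 4 Augmented Lagrangian methods without safeguards

We first show that invariance makes the safeguard unnecessary.

**Theorem 2.** *Suppose that $G$ satisfies the invariance condition. Then, for every $f$ and with either stopping criterion, every run of Algorithm 1 with $x^k\to\bar x\in\mathcal F$ has a bounded dual sequence.*

*Proof.* Translate so that $\bar x=0$, and write matrices in blocks with respect to $E^\perp\oplus E$. Either block may be absent. By invariance,

$$G(x)=\operatorname{diag}(G_1(x),\mathcal A_2x),\qquad G_1(x)=G_1(0)+\mathcal A_1x.$$

Also, $Z^\star=\operatorname{diag}(0,Z)$, where $Z\succ0$ is orthogonal to $L:=\operatorname{range}\mathcal A_2$.

We claim that some $\hat x\in\ker\mathcal A_2$ satisfies $G_1(\hat x)\preceq-2\mu I$ with $\mu>0$. Otherwise, separation gives a nonzero $Y\succeq0$ with $\langle Y,G_1(x)\rangle\ge0$ on $\ker\mathcal A_2$. Then $\langle Y,G_1(0)\rangle=0$ and $\mathcal A_1^*Y=-\mathcal A_2^*Y'$ for some symmetric $Y'$. For large $t$, the matrix $\operatorname{diag}(Y,Y'+tZ)$ belongs to $\mathcal D$ although its range is not contained in $E$. This proves the claim.

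Write

$$\Omega^k=\begin{pmatrix}P^k&B^k\\(B^k)^\top&Q^k\end{pmatrix},\qquad g_k:=\|\mathcal A^*\Omega^k\|,$$

and let $Q_L^k$ be the orthogonal projection of $Q^k$ onto $L$. We have $\mathcal A^*\Omega^k=\mathcal A_1^*P^k+\mathcal A_2^*Q_L^k$, and $\mathcal A_2^*$ is injective on $L$. Hence

$$\|Q_L^k\|\le C(g_k+\|P^k\|). \tag{3}$$

(a) *The off-diagonal block.* By (1), $N^k_{12}=B^k-B^{k-1}$ and $N_{11}^k=P^k-P^{k-1}-\rho_kG_1(x^k)$. The trace of the first diagonal block of $N^k\Omega^k=0$ gives

$$\langle B^k-B^{k-1},B^k\rangle=-\langle N^k_{11},P^k\rangle\le0.$$

Thus $\|B^k\|$ is nonincreasing, and

$$\langle P^k-P^{k-1},P^k\rangle+\langle B^k-B^{k-1},B^k\rangle=\rho_k\langle G_1(x^k),P^k\rangle. \tag{4}$$

(b) *The first diagonal block.* Since $\mathcal A_2\hat x=0$,

$$\langle G_1(x^k),P^k\rangle=\langle G_1(\hat x),P^k\rangle+\langle\mathcal A^*\Omega^k,x^k-\hat x\rangle-\langle Q_L^k,\mathcal A_2x^k\rangle.$$

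Using $\operatorname{tr}P^k\ge\|P^k\|$, (3), and $x^k\to0$, we find $\bar k$ such that

$$\langle G_1(x^k),P^k\rangle\le-\mu\|P^k\|+Cg_k\qquad(k>\bar k).$$

Put $h_k:=(\|P^k\|^2+\|B^k\|^2)^{1/2}$. For each $k>\bar k$, either $\mu\|P^k\|\le Cg_k$, or the right-hand side of (4) is negative and so $h_k\le h_{k-1}$.

Fix $k_1>k_0\ge\bar k$ and let $M:=\|\Omega^{k_0}\|+\max_{k_0<k\le k_1}g_k$. The preceding alternative, part (a), and (3) give

$$h_k\le CM,\qquad\|Q_L^k\|\le CM\qquad(k_0<k\le k_1). \tag{5}$$

(c) *The remaining component.* By (5), we can choose $t\in[0,CM]$ with $Q_L^k+tZ\succeq0$ for $k_0<k\le k_1$. Let $\mathcal W\subset\mathbb S^m$ be the subspace of matrices whose first diagonal block vanishes and whose second diagonal block is orthogonal to $L$. It contains $Z^\star$ and is orthogonal to every $G(x)$.

Set $W^k:=\operatorname{proj}_{\mathcal W}(\Omega^k)-tZ^\star$. For $k_0<k\le k_1$, we have $\Omega^k-W^k=\operatorname{diag}(P^k,Q_L^k+tZ)\succeq0$. Hence (1) yields

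$$\langle W^k-W^{k-1},W^k\rangle=\langle\Delta^k,W^k\rangle=\langle N^k,W^k\rangle=-\langle N^k,\Omega^k-W^k\rangle\le0.$$

Therefore $\|W^k\|\le\|W^{k_0}\|\le CM$. Together with (5), this gives

$$\max_{k_0<k\le k_1}\|\Omega^k\|\le C\Big(\|\Omega^{k_0}\|+\max_{k_0<k\le k_1}g_k\Big), \tag{6}$$

with $C$ independent of $k_0$ and $k_1$.

Either stopping criterion implies $g_k\le\|\nabla f(x^k)\|+\varepsilon_k(1+\|\Omega^k\|)$. Choose $k_0$ so that $C\varepsilon_k\le1/2$ for $k>k_0$. The term containing $\|\Omega^k\|$ can then be absorbed into the left-hand side of (6), leaving a bound independent of $k_1$. □

We now prove the converse. When invariance fails, a small subproblem error can always increase $\langle Z^\star,\Omega^k\rangle$, and no later iteration can decrease it.

**Theorem 3.** *Suppose that the invariance condition fails, and let $f=0$. Let $\bar x\in\mathcal F$ and $\rho>0$, and let $\{\omega_k\}$ be any positive nondecreasing sequence tending to infinity. Then there is a run of Algorithm 1 with $\Omega^0=0$ and $\rho_k\equiv\rho$ such that*

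$$x^k\to\bar x,\qquad r^k\to0,\qquad\|\Omega^k\|\le\omega_k,\qquad\|\Omega^k\|\to\infty.$$

*If $G(\bar x)=0$, the same holds with any rule in Step 2, including the adaptive rule.*

*Proof.* Translate so that $\bar x=0$. Then $G_0\preceq0$ and $G_0E=\{0\}$. Choose $z$ with $(\mathcal Az)E\not\subset E$ and $\|\mathcal Az\|=1$. The update with $x^k=w/\rho$ is

$$T_w(\Omega):=[\Omega+\rho G_0+\mathcal Aw]_+.$$

Put $\chi(\Omega):=\langle Z^\star,\Omega\rangle$. By (1), each update changes $\chi$ by $\langle Z^\star,N^k\rangle\ge0$. We use two kinds of steps.

(a) *Perturbation steps.* For $t>0$, define the continuous function

$$\phi_t(\Omega):=\max\{\chi(T_{tz}(\Omega)),\chi(T_{-tz}(\Omega))\}-\chi(\Omega).$$

We claim that $\phi_t>0$ on $\mathcal D$. Suppose that $\phi_t(\Omega)=0$ for some $\Omega\in\mathcal D$, and set

$$M_\pm:=\Omega+\rho G_0\pm t\mathcal Az,\qquad N_\pm:=[M_\pm]_+-M_\pm.$$

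Then $\langle Z^\star,N_\pm\rangle=0$, so $N_\pm E=\{0\}$. Choose $s\in E$ such that the component $v$ of $(\mathcal Az)s$ in $E^\perp$ is nonzero. We have $M_\pm s\in\pm tv+E$. Since $N_\pm$ commutes with $M_\pm$,

$$\pm tN_\pm v=N_\pm M_\pm s=M_\pm N_\pm s=0.$$

Thus $M_\pm v=[M_\pm]_+v$, and both numbers $v^\top M_\pm v$ are nonnegative. Because $\Omega v=0$, their sum equals $2\rho v^\top G_0v\le0$. Hence $v^\top[M_+]_+v=0$, and so $M_+v=0$. This contradicts $v^\top M_+s=t\|v\|^2$ and proves the claim.

The map $T_0$ fixes every point of $\mathcal D$, including $0$. By nonexpansiveness, a step $T_{\pm tz}$ increases each of $\|\Omega\|$ and $\operatorname{dist}(\Omega,\mathcal D)$ by at most $t$.

(b) *Correction steps.* The choice $w=-\mathcal A^*\Omega/\|\mathcal A\|^2$, where $\|\mathcal A\|$ is the operator norm, gives $T_w(\Omega)=[\Omega-\nabla\psi(\Omega)]_+$ with

$$\psi(\Omega):=\frac{\|\mathcal A^*\Omega\|^2}{2\|\mathcal A\|^2}-\rho\langle G_0,\Omega\rangle.$$

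The function $\psi$ is convex with a $1$-Lipschitz gradient, and its set of minimizers over $\mathbb S^m_+$ is $\mathcal D$. In this situation, projected gradient iterates with unit step converge to a minimizer, and their distance to each minimizer is nonincreasing [3, Section 10.4]. In particular, correction steps increase neither $\|\Omega\|$ nor $\operatorname{dist}(\Omega,\mathcal D)$.

(c) *Construction of the run.* A *$t$-cycle* is defined as follows. Let $\hat\Omega\in\mathcal D$ be the limit of the correction steps started at the current multiplier. Perform these steps until the current index $k$ satisfies

$$\|\Omega^k-\hat\Omega\|\le t,\qquad\phi_t(\Omega^k)\ge\tfrac12\phi_t(\hat\Omega),\qquad\|\Omega^k\|+t\le\omega_{k+1}.$$

All three conditions hold after finitely many steps. Then apply whichever of $T_{\pm tz}$ gives the larger value of $\chi$.

Repeating $t$-cycles with a fixed $t$ drives $\chi$ to infinity. Otherwise, all the limits $\hat\Omega$ would lie in a set $\{\Omega\in\mathcal D:\chi(\Omega)\le R\}$. This set is compact, because $Z^\star$ is positive definite on $E$. The minimum of $\phi_t$ on it is positive, and every cycle would increase $\chi$ by at least half of that minimum, a contradiction.

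Start from $\Omega^0=0$. For $j=1,2,\dots$, perform one or more $(1/j)$-cycles, until $\chi\ge j$. Then $\|\Omega^k\|\le\omega_k$ throughout, and $\chi(\Omega^k)\to\infty$. After the first cycle of stage $j$, all multipliers lie within $2/j$ of $\mathcal D$. Hence $r^k=\mathcal A^*\Omega^k\to0$, and the absolute criterion holds with $\varepsilon_k=\|r^k\|+1/k$. The vectors $w^k$ used in both kinds of steps tend to zero, so $x^k\to0$.

If $G_0=0$, the maps $T_w$ do not depend on $\rho$. For any nondecreasing penalty parameters, the points $x^k:=w^k/\rho_k\to0$ then generate the same dual sequence. □

For a fixed penalty parameter, Theorems 2 and 3 give an exact characterization. They also show that the safeguard in Theorem 1 cannot be relaxed.

**Corollary 1.** *Let $0<\omega_1\le\omega_2\le\cdots$ tend to infinity. Modify the safeguarded method so that $\Omega^k$ is projected onto $\{X:0\preceq X\preceq\omega_kI\}$. For $f=0$ and the quasinormal constraint of Example 1, this method has a run with absolute tolerances tending to zero, $x^k\to0$, and $\|\Omega^k\|\to\infty$.*

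*Proof.* Since $\Gamma(0,0)=0$, Theorem 3 applies with the adaptive rule. Along the resulting run, the projections leave every $\Omega^k$ unchanged. □

By Remark 1 and Theorem 2, the unsafeguarded method cannot behave in this way on the congruent constraint $\operatorname{diag}(-y-u,u,-u)\preceq0$.

## 5 Growth of the dual sequence

Although an error bound does not prevent divergence, it limits its speed.

**Theorem 4.** *Consider a run of Algorithm 1 with $x^k\to\bar x\in\mathcal F$, and suppose that a local error bound with constant $\kappa$ holds at $\bar x$. Assume the absolute criterion, or the scaled criterion with $\varepsilon_k=o(k^{-1/2})$. Then*

$$\limsup_{k\to\infty}\frac{\|\Omega^k\|}{\sqrt k}\le\kappa\|\nabla f(\bar x)\|,$$

*and $\bar x$ is stationary, that is, $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ for all $x\in\mathcal F$.*

*Proof.* Let $z^k$ be the projection of $x^k$ onto $\mathcal F$, and put $g_k:=\|\mathcal A^*\Omega^k\|$ and $M_k:=\|\Omega^k\|^2$. For large $k$, (2) and $G(z^k)\preceq0$ give

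$$\langle\Omega^k,\Delta^k\rangle\le\rho_k\langle\mathcal A^*\Omega^k,x^k-z^k\rangle\le\kappa g_k\|\Delta^k\|.$$

Consequently,

$$M_k-M_{k-1}=2\langle\Omega^k,\Delta^k\rangle-\|\Delta^k\|^2\le\kappa^2g_k^2. \tag{7}$$

In the scaled case, (7) implies $M_k\le M_{k-1}+C_1+M_k/(2k)$ for a constant $C_1$ and all $k$ beyond some $k_0\ge1$. Induction gives $M_k\le k\max\{2C_1,M_{k_0}\}$ for $k\ge k_0$. Thus $r^k\to0$ under either criterion. It follows that $g_k\to\|\nabla f(\bar x)\|$, and summing (7) proves the first assertion.

For $x\in\mathcal F$, (2) gives

$$\langle\nabla f(x^k)-r^k,x-x^k\rangle=\langle\Omega^k,G(x^k)-G(x)\rangle\ge\frac{\langle\Omega^k,\Delta^k\rangle}{\rho_k}\ge\frac{M_k-M_{k-1}}{2\rho_k}.$$

The upper limit of the last expression is nonnegative, because $M_k\ge0$ and $\rho_k\ge\rho_1$. This proves stationarity. □

We now construct linear problems that attain the order $\sqrt k$ with geometrically decreasing subproblem errors. Let

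$$K(s,s'):=\begin{pmatrix}-s&s'\\s'&-1\end{pmatrix},$$

so that $K(s,s')\preceq0$ means $(s')^2\le s$. Fix an integer $\ell\ge1$ and put $q:=2^\ell$. In the variables $u$, $y$, and $\xi_1^\pm,\dots,\xi_\ell^\pm$, consider

$$\min\ 8y\quad\text{s.t.}\quad\Gamma(u,y)\preceq0,\qquad K(\xi_{j-1}^\pm,\xi_j^\pm)\preceq0\quad(j=1,\dots,\ell), \tag{P$_\ell$}$$

where $\xi_0^+:=y-u$ and $\xi_0^-:=y+u$. The constraints form one block-diagonal matrix of order $4\ell+3$.

The origin is the unique solution. Lemma 1 applies with $\hat u=0$, $\hat y=1$, and $\hat\xi_j^\pm=1/2$ for $j\ge1$. Hence every feasible point is quasinormal and satisfies a local error bound.

The role of the $2\times2$ blocks is to let their multipliers oscillate by a fixed amount while producing only a small residual. This rests on the following computation.

**Lemma 2.** *Let $P\in\mathbb S^2$ have entries in $[0,7]$, and let $p\in[0,7]$, $\rho>0$, and $14/\rho\le s\le1/100$. Then there are $\eta\in(0,2\sqrt s\,]$ and $s'\in[14/\rho,6\sqrt s\,]$ such that*

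$$[P+\rho K(s,s')]_+=p\begin{pmatrix}1&\eta\\\eta&\eta^2\end{pmatrix}.$$

*Proof.* The assumptions give $\rho\ge1400$ and $R:=\rho s+p-P_{11}\in[\rho s/2,3\rho s/2]$. Let $\eta$ be the positive solution of $\nu\eta^2=R$, where $\nu:=\rho-P_{22}+p\eta^2$. Since $\nu\ge\rho/2$, we have $\eta^2\le3s$. It follows that $\nu\le2\rho$, and hence $\eta^2\ge s/4$.

Define $s'$ by $\rho s'=(p+\nu)\eta-P_{12}$. Comparing entries gives

$$P+\rho K(s,s')=p\begin{pmatrix}1&\eta\\\eta&\eta^2\end{pmatrix}-\nu\begin{pmatrix}\eta^2&-\eta\\-\eta&1\end{pmatrix}.$$

The two matrices on the right are positive semidefinite with zero product, which proves the projection formula. Finally, $s'\le3\eta\le6\sqrt s$. Since $\sqrt s\ge10s$, we also have $\rho s'\ge\rho\sqrt s/4-7\ge14$. □

**Theorem 5.** *Fix $\ell\ge1$, $\tau\in(0,1)$, and $\gamma>1$. There are constants $\beta>1$ and $\bar\rho>0$ with the following property. For every $\rho_1\ge\bar\rho$, Algorithm 1 with the adaptive rule has a run on $(\mathrm P_\ell)$ in which $\Omega^0$ is a Lagrange multiplier at the origin, $x^k\to0$, and, for all $k\ge1$,*

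$$\|\Omega^k\|\ge\sqrt k,\qquad\rho_k\ge\frac{\rho_1\beta^k}{\gamma},\qquad\|r^k\|\le14\cdot24^\ell\left(\frac{30\sqrt k}{\rho_k}\right)^{1-1/q}. \tag{8}$$

*Proof.* All multipliers will be block diagonal.

(a) *The $3\times3$ block.* Let $b_k:=(-1)^k$ and $\sigma_0:=43$. Define $\sigma_k>\sigma_{k-1}$ by

$$(\sigma_k-\sigma_{k-1})(\sigma_k+4b_k)=2.$$

Then $\sigma_k^2-\sigma_{k-1}^2=2(\sigma_k+\sigma_{k-1})/(\sigma_k+4b_k)\in[2,5]$, so

$$2k\le\sigma_k^2\le43^2+5k. \tag{9}$$

For $k\ge0$, put

$$c_k:=\frac{\sigma_k+3b_k}2,\quad d_k:=\frac{\sigma_k-3b_k}2,\quad a_k:=\frac1{c_k},\quad S^k:=\begin{pmatrix}a_k&b_k&0\\b_k&c_k&0\\0&0&d_k\end{pmatrix}.$$

We have $c_k,d_k\ge20$ and $S^k\succeq0$. Moreover, $\|S^k\|^2\ge c_k^2+d_k^2\ge\sigma_k^2/2\ge k$.

For $k\ge1$, let $\delta_k:=(\sigma_k-\sigma_{k-1})/2$, so that $\delta_k(2c_k+b_k)=1$. Define $u_k$ and $y_k$ by

$$\rho_ku_k=3b_k-\delta_k,\qquad\rho_ky_k=2\delta_kc_k^2-a_k+a_{k-1}.$$

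With $v^k:=(c_k,-b_k,0)^\top$, we obtain

$$S^k-S^{k-1}=\rho_k\Gamma(u_k,y_k)+2\delta_kv^k(v^k)^\top,\qquad S^kv^k=0. \tag{10}$$

Indeed, the $(1,1)$ entry is the definition of $y_k$. The other diagonal entries follow from $c_k-c_{k-1}=\delta_k+3b_k$ and $d_k-d_{k-1}=\delta_k-3b_k$. The $(1,2)$ entry follows from $2\delta_kb_kc_k=b_k-\delta_k$. By (1) and (10),

$$S^k=[S^{k-1}+\rho_k\Gamma(u_k,y_k)]_+.$$

Since $2\delta_kc_k^2=c_k-\delta_kb_kc_k$ and $0<\delta_kc_k\le1$, we have $|\rho_ky_k-c_k|\le2$. Also $|\rho_ku_k|\le4$. Using (9), we conclude that

$$14\le c_k-6\le\rho_k(y_k\mp u_k)\le c_k+6\le30\sqrt k. \tag{11}$$

(b) *The $2\times2$ blocks.* For $k\ge0$, put

$$p_{1,k}^\pm:=\frac{8-a_k\mp5b_k}{2}\in[1,7].$$

Suppose that the multiplier of $K(\xi_0^\pm,\xi_1^\pm)$ has $(1,1)$ entry $p_{1,k}^\pm$. Then the $u$ and $y$ components of $\nabla f+\mathcal A^*\Omega^k$ are

$$2b_k+c_k-d_k+p_{1,k}^+-p_{1,k}^-=0,\qquad8-a_k-p_{1,k}^+-p_{1,k}^-=0. \tag{12}$$

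Let $\Omega^0$ consist of $S^0$, the matrices $\operatorname{diag}(p_{1,0}^\pm,0)$ in the blocks with $j=1$, and zeros elsewhere. The $\xi$ components of $\nabla f+\mathcal A^*\Omega^0$ vanish, and $\langle\Omega^0,G(0)\rangle=0$. By (12), $\Omega^0$ is a Lagrange multiplier at the origin.

Now let $k\ge1$. Assume that the $2\times2$ blocks of $\Omega^{k-1}$ have entries in $[0,7]$ and that

$$30\sqrt k/\rho_k\le3600^{-q}. \tag{13}$$

We treat each sign separately and omit the sign and the index $k$. Start from $\xi_0=y_k\mp u_k$ and $p_1=p_{1,k}^\pm$. For $j=1,\dots,\ell$, apply Lemma 2 to the corresponding block of $\Omega^{k-1}$, with $\rho=\rho_k$, $s=\xi_{j-1}$, and $p=p_j$. Call the output $(\eta_j,\xi_j)$ and set $p_{j+1}:=2p_j\eta_j$.

Each application is legitimate. Indeed, (11), (13), and induction give

$$\frac{14}{\rho_k}\le\xi_j\le36\,\xi_0^{2^{-j}}\le\frac1{100}\quad(0\le j\le\ell),\qquad\eta_j\le\min\Big\{\frac15,\ 12\,\xi_0^{2^{-j}}\Big\}\quad(1\le j\le\ell).$$

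In particular, $p_{j+1}\le p_j\le7$, and the new blocks again have entries in $[0,7]$.

This defines $x^k$ and $\Omega^k$. The $u$ and $y$ components of $r^k$ vanish by (12). For $j<\ell$, the $\xi_j$ component is $2p_j\eta_j-p_{j+1}=0$. The $\xi_\ell$ component is

$$2p_\ell\eta_\ell=p_1\prod_{j=1}^\ell2\eta_j\le7\cdot24^\ell\,\xi_0^{1-1/q}.$$

Adding the contributions of the two signs and using (11) proves the last estimate in (8).

(c) *The penalty parameters.* At every iteration constructed above,

$$2\le\|\Delta^k\|\le\sqrt{41+392\ell}\le21\sqrt\ell.$$

The lower bound comes from $|b_k-b_{k-1}|=2$. For the upper bound, $\|S^k-S^{k-1}\|^2\le41$, and each of the $8\ell$ entries of the other blocks changes by at most $7$.

Choose an integer $J\ge1$ with $21\sqrt\ell\,\tau^J<2$. If $\rho_{i+J+1}=\rho_i$ for some $i\ge1$, then the adaptive test succeeded at iterations $i+1,\dots,i+J$. This would give $\|\Delta^{i+J}\|\le\tau^J\|\Delta^i\|<2$, which is impossible. Thus, once iterations $1,\dots,k-1$ have been constructed,

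$$\rho_k\ge\rho_1\gamma^{\lfloor(k-1)/(J+1)\rfloor}\ge\rho_1\beta^k/\gamma,\qquad\beta:=\gamma^{1/(J+1)}.$$

Take $\bar\rho:=30\gamma\,3600^q\max_{k\ge1}\sqrt k\,\beta^{-k}$. Then (13) holds, and by induction the construction continues indefinitely. Finally, $\sqrt k/\rho_k\to0$, so (11) and the bounds on $\xi_j$ give $x^k\to0$. □

*Remark* 2. For $\ell=1$, the problem has four variables and a $7\times7$ constraint. It also satisfies strict complementarity: $G(0)$ has rank two, and the Lagrange multiplier with blocks $I$, $\operatorname{diag}(7/2,0)$, and $\operatorname{diag}(7/2,0)$ has rank five.

*Remark* 3. Along the run above, $\|\Omega^k\|=O(\sqrt k)$ and the penalty parameter increases at least once in every $J+1$ iterations. Consider a safeguard that, as in [4], is enlarged by a fixed factor at every such increase. If its initial radius is large enough, it never acts on this run.

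## 6 Applications to stopping criteria

Theorem 1 needs only $\varepsilon_k\to0$. We now determine how much more accuracy is needed without the safeguard. The following sufficient condition is a variant of the classical proximal point estimate [12]. Its hypothesis (14) is a Hölder error bound of the type established in [14].

**Proposition 1.** *Let $f$ be linear, let $X^*$ be the solution set of (P), and let $\bar x\in X^*$ admit a Lagrange multiplier $\Omega^*$. Suppose that, for some $q\ge2$ and all $x$ near $\bar x$,*

$$\operatorname{dist}(x,X^*)^q\le C\big(\max\{f(x)-f(\bar x),0\}+\|[G(x)]_+\|\big). \tag{14}$$

*If a run of Algorithm 1 with the absolute criterion satisfies $x^k\to\bar x$ and $\sum_k\rho_k^{1-1/q}\varepsilon_k<\infty$, then its dual sequence is bounded.*

*Proof.* Let $z^k$ be the point of $X^*$ nearest to $x^k$, and put $t_k:=\|x^k-z^k\|$. By (1) and (2),

$$\frac{\langle\Omega^k,\Delta^k\rangle}{\rho_k}\le\langle\mathcal A^*\Omega^k,x^k-z^k\rangle\le\varepsilon_kt_k+f(\bar x)-f(x^k), \tag{15}$$

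$$\frac{\langle\Omega^*,\Delta^k\rangle}{\rho_k}\ge\langle\Omega^*,G(x^k)\rangle=f(\bar x)-f(x^k).$$

Subtracting and writing $R_k:=\|\Omega^k-\Omega^*\|$, we obtain

$$R_k^2\le R_{k-1}^2+2\rho_k\varepsilon_kt_k. \tag{16}$$

Let $M_k:=1+\max_{j\le k}R_j^2$. For large $k$, (2), (14), and (15) give $t_k^q\le C(\varepsilon_kt_k+M_k/\rho_k)$. With $s_k:=\rho_k^{1/q}t_k$ and $\theta_k:=\rho_k^{1-1/q}\varepsilon_k$, this reads $s_k^q\le C(\theta_ks_k+M_k)$.

Since $q\ge2$, $M_k\ge1$, and $\{\theta_k\}$ is bounded, we get $s_k\le CM_k$. Now (16) yields $(1-C\theta_k)M_k\le M_{k-1}$ for large $k$. As $\sum_k\theta_k<\infty$, the sequence $\{M_k\}$ is bounded. □

Proposition 1 uses no constraint qualification beyond the existence of a multiplier. The next result shows that adding quasinormality does not lower its exponent.

**Corollary 2.** *Problem $(\mathrm P_\ell)$ satisfies (14) with $q=2^\ell$. For every $\alpha\in(0,1-1/q)$ and all sufficiently large $\rho_1$, Algorithm 1 with the adaptive rule and the absolute criterion has a run on $(\mathrm P_\ell)$ such that*

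$$x^k\to0,\qquad\sum_k\rho_k^\alpha\varepsilon_k\le1,\qquad\|\Omega^k\|\ge\sqrt k.$$

*In particular, no rule $\varepsilon_k=\rho_k^{-\alpha}$ with $0<\alpha<1$ guarantees bounded multipliers on all quasinormal linear semidefinite programs.*

*Proof.* Suppose that $\delta:=\max\{8y,0\}+\|[G(x)]_+\|\le1$. From $G(x)\preceq\delta I$, we obtain $|u|,|y|\le\delta$ and $(\xi_j^\pm)^2\le2(\xi_{j-1}^\pm+\delta)$. Induction gives $|\xi_j^\pm|\le C\delta^{2^{-j}}$, which proves (14).

Take the run of Theorem 5, and let $\varepsilon_k$ be the bound on $\|r^k\|$ in (8). With $\theta:=1-1/q-\alpha>0$,

$$\sum_k\rho_k^\alpha\varepsilon_k\le C\rho_1^{-\theta}\sum_k\sqrt k\,\beta^{-\theta k},$$

where $C$ does not depend on $\rho_1$. The right-hand side is at most $1$ for large $\rho_1$. For the last assertion, choose $\ell$ with $2^{-\ell}<1-\alpha$. □

With the scaled criterion, growing multipliers also loosen the stopping test, so the primal limit itself may be wrong.

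**Corollary 3.** *For every $\epsilon>0$, there is a linear semidefinite program, quasinormal at every feasible point and with optimal value $-1$, that has the following property. For all sufficiently large $\rho_1$, Algorithm 1 with the adaptive rule and the scaled criterion $\varepsilon_k=\epsilon/\sqrt k$ has a run converging to a feasible point of value $0$.*

*Proof.* Add to $(\mathrm P_1)$ a variable $z$ and the scalar constraint $-2/\epsilon-z\le0$, and minimize $8y+\epsilon z/2$. The optimal value is $-1$, and Lemma 1 still applies.

Extend the run of Theorem 5 by $z_k=0$ and a zero multiplier for the new constraint. This agrees with the multiplier update and leaves the penalty parameters unchanged. The residual gains one component, equal to $\epsilon/2$. For large $\rho_1$, (8) therefore gives

$$\|r^k\|\le\epsilon\le\frac{\epsilon}{\sqrt k}\|\Omega^k\|\qquad\text{for all }k\ge1.$$

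The scaled criterion holds, and the iterates converge to the origin. □

Thus $o(k^{-1/2})$ cannot be replaced by $O(k^{-1/2})$ in Theorem 4, however small the constant.

## 7 Conclusions

A bounded safeguard is essential to the boundedness theorem of [13], even for linear semidefinite programs. Without it, boundedness for affine constraints and a fixed penalty parameter is governed by the invariance condition. This condition always holds in linear programming and is independent of quasinormality in semidefinite programming. Quasinormality still limits the growth of the multipliers to order $\sqrt k$, and this order is attained.

The lower bounds are worst-case statements about the iterates that the stopping criteria accept. They do not assert that a particular subproblem solver produces those iterates. For the adaptive rule, we have proved that invariance is necessary only at points where $G(\bar x)=0$. The exact condition at other points remains open, as does its extension to nonlinear matrix constraints.

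## References

[1] Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025, revised 2026)

[2] Andreani, R., Haeser, G., Schuverdt, M.L., Secchin, L.D.: A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences. SIAM Journal on Optimization **35**(4), 2474–2489 (2025)

[3] Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)

[4] Birgin, E.G., De Marchi, A., Mehlitz, P.: Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697 (2026)

[5] Birgin, E.G., Haeser, G., Maculan, N., Ramirez, L.M.: On the global convergence of a general class of augmented Lagrangian methods. Optimization Online (2024)

[6] Birgin, E.G., Haeser, G., Martínez, J.M.: Safeguarded augmented Lagrangian algorithms with scaled stopping criterion for the subproblems. Computational Optimization and Applications **91**, 491–509 (2025)

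[7] Block, H.D., Levin, S.A.: On the boundedness of an iterative procedure for solving a system of linear inequalities. Proceedings of the American Mathematical Society **26**, 229–235 (1970)

[8] Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. Journal of Mathematical Analysis and Applications **83**(2), 495–530 (1981)

[9] Kanzow, C., Steck, D.: An example comparing the standard and safeguarded augmented Lagrangian methods. Operations Research Letters **45**(6), 598–603 (2017)

[10] Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata, vol. 12, pp. 615–622 (1962)

[11] Pataki, G.: Bad semidefinite programs: they all look the same. SIAM Journal on Optimization **27**(1), 146–172 (2017)

[12] Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Mathematics of Operations Research **1**(2), 97–116 (1976)

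[13] dos Santos, D.O.: Quasinormality and pseudonormality for nonlinear semidefinite programming. Preprint (February 2026)

[14] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM Journal on Optimization **10**(4), 1228–1248 (2000)
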